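# A Short Analysis of Online Convex Optimization With Time-Varying Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Liu proved that an online primal–dual method has dynamic regret $\mathcal O(\sqrt{T\Delta(T)})$ and constraint violation $\mathcal O(T^{3/4}\Delta(T)^{1/4})$, where $\Delta(T)$ is the drift of the per-round optima. Their result covers both gradient feedback and two-point bandit feedback. This paper derives both cases from one deterministic energy inequality. The inequality controls the sum of the squared multipliers, and the Cauchy–Schwarz inequality turns this into a violation bound. No saddle-point comparison, test multiplier, or smoothed surrogate problem is needed. The algorithms, assumptions, and parameters are unchanged. The original constants are recovered exactly for gradient feedback. For bandit feedback they are slightly reduced, and the bound holds for the root mean square of the positive violation.**

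***Index Terms*—Bandit feedback, dynamic regret, Lyapunov analysis, online convex optimization (OCO), time-varying constraints.**

## I. Introduction

Online convex optimization (OCO) models an agent who must act before learning what its action will cost. Performance is measured by *regret*, the excess of the accumulated loss over that of a benchmark chosen in hindsight. In applications such as power dispatch, the constraints are also revealed late, so the agent must keep their accumulated violation small as well.

In [1], Zinkevich analyzed projected gradient descent against fixed and moving benchmarks by telescoping squared distances. Flaxman *et al.* [2] replaced the gradient by an estimate formed from one function value. Agarwal *et al.* [3] obtained better rates from two values.

Long-term constraints were treated in [4] by Mahdavi *et al.*, who ran gradient descent–ascent on a Lagrangian with a quadratic dual regularizer. In [5], Cao and Liu extended this method to time-varying constraints and dynamic benchmarks, under both gradient and bandit feedback. Distributed and projection-free relatives appear in [6] and [7]. The proofs in [4] and [5] bound a Lagrangian gap against an arbitrary test multiplier and then optimize that multiplier. For bandit feedback, [5] repeats this analysis for a randomly perturbed, smoothed Lagrangian. It then removes the perturbation and transfers the result back to the original functions.

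Another line of work regards the multiplier as a queue and studies its Lyapunov drift [8], [9]. With an exponential Lyapunov function, Sinha and Vaze [10] obtained nearly optimal static bounds from a single inequality. Improved dynamic bounds are given in [11]. The closest precedent for our argument is due to Yu *et al.* [12], who use a regularized dual update and write the violation as the final multiplier plus the accumulated regularization. These works concern other algorithms and do not yield the theorems of [5].

Here we show that the Lyapunov viewpoint gives a short proof of those theorems. The contributions are as follows.

1) We prove an inequality for the primal–dual recursion driven by arbitrary inputs of controlled size (Lemma 1). The main observation is that the Lagrangian comparison discards half of the dual damping, and that this half is exactly what is needed to bound the violation.
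2) For gradient feedback, one use of convexity then gives [5, Th. 1] with its original constants (Theorem 1).
3) For bandit feedback, the same inequality holds on every sample path. One conditional expectation then gives a strengthening of [5, Th. 2] (Theorem 2).

Section II describes the problem. Sections III and IV treat the two feedback models, and Section V concludes. The two lemmas are proved in the appendices. Apart from elementary convexity, the only outside result used is the divergence theorem.

## II. Problem Formulation

### A. Gradient Feedback

In round $t=1,\dots,T$, the agent picks $x_t\in\mathcal X\subset\mathbb R^n$. There is a loss $f_t:\mathbb R^n\to\mathbb R$ and a constraint map $g_t=(g_t^1,\dots,g_t^m):\mathbb R^n\to\mathbb R^m$. After acting, the agent sees their values and gradients at $x_t$. The benchmark and its *drift* are

$$x_t^*\in\arg\min_{x\in\mathcal X}\{f_t(x)\mid g_t(x)\preceq0\},\qquad \Delta(T)=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

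The regret and the constraint violations are

$$\mathrm{Reg}(T)=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^*)],\qquad \mathrm{Vio}^i(T)=\sum_{t=1}^Tg_t^i(x_t).$$

### B. Bandit Feedback

In this model, the agent sees only the values of $f_t$ and $\tilde g_t:=\max_i g_t^i$ at two random points near $x_t$. As in [5], the functions and the benchmark are nonrandom. The quantities to be bounded are $\mathbb E[\mathrm{Reg}(T)]$ and $\mathbb E[\mathrm{Vio}^i(T)]$.

### C. Assumptions and Preliminaries

All norms are Euclidean. The unit ball and sphere are $\mathbb B$ and $\mathbb S$, and $[\cdot]^+$ is the componentwise positive part. We work under the hypotheses of [5], with positive constants $r,R,G,D,F$.

*Assumption 1:* $\mathcal X$ is closed and convex, and $r\mathbb B\subset\mathcal X\subset R\mathbb B$.

*Assumption 2:* Each $f_t$ and $g_t^i$ is convex, with gradient of norm at most $G$ on $\mathcal X$. Subgradients may be used in place of gradients.

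*Assumption 3:* $\|g_t(x)\|\le D$ and $|f_t(x)-f_t(x')|\le F$ for all $t$ and all $x,x'\in\mathcal X$.

Thus $f_t$ and $\tilde g_t$ are convex and $G$-Lipschitz on $\mathcal X$. Also, $|\tilde g_t|\le D$ on $\mathcal X$, and $\mathrm{Reg}(T)\ge-FT$. Recall that the projection $\Pi_{\mathcal Y}$ onto a closed convex set $\mathcal Y$ does not increase the distance to any point of $\mathcal Y$.

Both algorithms are tuned by a drift bound $P>0$ and a constant $K>0$ that depends on the feedback model:

$$\delta=K+1,\qquad \eta=\sqrt{P/T},\qquad \Delta(T)\le P\le\frac{T}{2\delta^2}. \tag{1}$$

In particular, $2\delta^2\eta^2\le1$. The guarantees involve the two quantities

$$\begin{aligned}
B&:=\frac{5R^2+2RP}{2\eta}+\eta T\Big(\frac K2+D^2\Big)=\frac{5R^2}{2}\sqrt{\frac TP}+\Big(R+\frac K2+D^2\Big)\sqrt{TP},\\
W&:=\delta\eta T+\frac1\eta=(K+1)\sqrt{TP}+\sqrt{\frac TP}.
\end{aligned} \tag{2}$$

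The theorems of [5] take $P=\Delta(T)$, and its corollaries take for $P$ a known sublinear upper bound on the drift. Sublinearity ensures that (1) holds for large $T$.

In $\mathcal O(\cdot)$ statements, $P$ is understood to be bounded away from zero, so that $B$ and $W$ are $\mathcal O(\sqrt{TP})$. This is automatic for $P=\Delta(T)>0$, since $\Delta$ is nondecreasing.

## III. Constrained OCO With Gradient Feedback

This section presents the recursion shared by the two algorithms, states the energy inequality, and applies it to gradient feedback.

### A. Algorithm Description

Let $\mathcal Y\subset R\mathbb B$ be closed and convex. Starting from $x_1\in\mathcal Y$ and $\lambda_1=0$, consider

$$x_{t+1}=\Pi_{\mathcal Y}(x_t-\eta p_t),\qquad \lambda_{t+1}=[\lambda_t+\eta(c_t-\delta\eta\lambda_t)]^+. \tag{3}$$

**Algorithm 1** ([5]): Run (3) with $\mathcal Y=\mathcal X$ and

$$p_t=\nabla f_t(x_t)+\sum_{i=1}^m\lambda_t^i\nabla g_t^i(x_t),\qquad c_t=g_t(x_t).$$

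### B. Performance Analysis

The following lemma makes no reference to losses or constraints. Its inputs may depend on the iterates in any way.

*Lemma 1:* Let (1) hold, and suppose that the inputs of (3) satisfy

$$\|p_t\|^2\le K(1+\|\lambda_t\|^2),\qquad \|c_t\|\le D. \tag{4}$$

Then, for all $y_1,\dots,y_T\in\mathcal Y$ with $\sum_{t=2}^T\|y_t-y_{t-1}\|\le P$,

$$\sum_{t=1}^T\big[p_t^{\mathsf T}(x_t-y_t)-\lambda_t^{\mathsf T}c_t\big]+\frac1{2W}\bigg\|\Big[\sum_{t=1}^Tc_t\Big]^+\bigg\|^2\le B. \tag{5}$$

*Proof:* See Appendix A. ∎

*Theorem 1:* Let (1) hold with $K=(m+1)G^2$. Then Algorithm 1 satisfies, for $i=1,\dots,m$,

$$\mathrm{Reg}(T)\le B=\mathcal O(\sqrt{TP}),\qquad \mathrm{Vio}^i(T)\le\sqrt{2W(FT+B)}=\mathcal O(T^{3/4}P^{1/4}). \tag{6}$$

*Proof:* We have $\|c_t\|\le D$ and $\|p_t\|\le G(1+\sum_i\lambda_t^i)$, so (4) follows from the Cauchy–Schwarz inequality. The vector $p_t$ is a subgradient at $x_t$ of the convex function $f_t+\lambda_t^{\mathsf T}g_t$. Since $\lambda_t^{\mathsf T}g_t(x_t^*)\le0$,

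$$p_t^{\mathsf T}(x_t-x_t^*)-\lambda_t^{\mathsf T}c_t\ge f_t(x_t)-f_t(x_t^*).$$

Lemma 1 with $y_t=x_t^*$ therefore gives

$$\mathrm{Reg}(T)+\frac1{2W}\sum_{i=1}^m\big([\mathrm{Vio}^i(T)]^+\big)^2\le B.$$

Dropping the squares proves the first bound. Using $\mathrm{Reg}(T)\ge-FT$ proves the second. ∎

For $P=\Delta(T)$, the bounds (6) are exactly (11)–(13) of [5]. General $P$ gives [5, Corollary 1].

*Remark 1:* In [5, eq. (87)], the regularized Lagrangian at a test multiplier $\mu$ is bounded by its tangent at $\lambda_t$. This step drops the term $\frac{\delta\eta}{2}\|\mu-\lambda_t\|^2$. Appendix A instead expands $\|\lambda_{t+1}\|^2$ directly, which amounts to taking $\mu=0$ and keeping that term. Its sum over $t$ controls the amount that the damping removes from the multiplier. This is why no other test multiplier is needed.

## IV. Constrained OCO With Bandit Feedback

Lemma 1 already applies to random inputs. It remains to find a substitute for the subgradient inequality.

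### A. Preliminaries

The next lemma says that the two-point estimator of [3] is, on average, an approximate subgradient of the function being sampled.

*Lemma 2:* Let $\phi:\mathbb R^n\to\mathbb R$ be convex, and $L$-Lipschitz on $\mathcal X$. Let $\xi>0$, and suppose that $\mathcal X$ contains $x+\xi\mathbb B$ and $y+\xi\mathbb B$. For $u$ uniform on $\mathbb S$, put

$$p=\frac n{2\xi}[\phi(x+\xi u)-\phi(x-\xi u)]\,u.$$

Then $\|p\|\le nL$, and

$$\mathbb E[p]^{\mathsf T}(x-y)\ge\phi(x)-\phi(y)-L\xi. \tag{7}$$

*Proof:* See Appendix B. ∎

### B. Algorithm Description

Set $\xi=1/T$ and $\alpha=1/(rT)$. As in [5], the algorithm is defined for $\alpha<1$. The multiplier is now a scalar, and we write $\phi_t=f_t+\lambda_t\tilde g_t$.

**Algorithm 2** ([5]): Draw $u_1,u_2,\dots$ independently and uniformly from $\mathbb S$. Run (3) with $\mathcal Y=(1-\alpha)\mathcal X$ and

$$p_t=\frac n{2\xi}[\phi_t(x_t+\xi u_t)-\phi_t(x_t-\xi u_t)]\,u_t,\qquad c_t=\frac{\tilde g_t(x_t+\xi u_t)+\tilde g_t(x_t-\xi u_t)}2.$$

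Shrinking the action set, a device from [2], keeps the queries in $\mathcal X$. Indeed, by convexity,

$$\mathcal Y+\xi\mathbb B=(1-\alpha)\mathcal X+\alpha r\mathbb B\subset\mathcal X. \tag{8}$$

### C. Performance Analysis

*Theorem 2:* Let (1) hold with $K=2n^2G^2$, and put

$$\varepsilon=G\Big(2+\frac Rr\Big)\Big(1+\frac D{\delta\eta}\Big),\qquad V=\Big[\sum_{t=1}^T\tilde g_t(x_t)\Big]^+.$$

Then Algorithm 2 satisfies, for $i=1,\dots,m$,

$$\mathbb E[\mathrm{Reg}(T)]\le B+\varepsilon=\mathcal O(\sqrt{TP}), \tag{9}$$

$$\mathbb E[\mathrm{Vio}^i(T)]\le\sqrt{\mathbb E[V^2]}\le\sqrt{2W(FT+B+\varepsilon)}=\mathcal O(T^{3/4}P^{1/4}). \tag{10}$$

*Proof:* By (8), $|c_t|\le D$. Convexity and the Lipschitz property of $\tilde g_t$ give

$$\tilde g_t(x_t)\le c_t\le\tilde g_t(x_t)+G\xi. \tag{11}$$

Since $\delta\eta^2\le1$, we have $\lambda_{t+1}\le(1-\delta\eta^2)\lambda_t+\eta D$. As in [5], induction yields $\lambda_t\le D/(\delta\eta)$. The convex function $\phi_t$ is therefore Lipschitz on $\mathcal X$ with a constant $L_t=G(1+\lambda_t)$ that satisfies

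$$L_t(2\xi+\alpha R)\le\varepsilon/T. \tag{12}$$

Take $y_t=(1-\alpha)x_t^*\in\mathcal Y$, a sequence with drift at most $P$. Lemma 2 gives $\|p_t\|^2\le n^2L_t^2\le K(1+\lambda_t^2)$, so (5) holds on every sample path.

Since $\|y_t-x_t^*\|\le\alpha R$ and $\tilde g_t(x_t^*)\le0$, we have $\phi_t(y_t)\le f_t(x_t^*)+L_t\alpha R$. Let $\mathbb E_t$ denote expectation given $u_1,\dots,u_{t-1}$, which determine $x_t$ and $\lambda_t$. By (7), (11), and (12),

$$\begin{aligned}
\mathbb E_t\big[p_t^{\mathsf T}(x_t-y_t)-\lambda_tc_t\big]
&\ge\phi_t(x_t)-\phi_t(y_t)-\lambda_t\tilde g_t(x_t)-2L_t\xi\\
&\ge f_t(x_t)-f_t(x_t^*)-\varepsilon/T.
\end{aligned}$$

By (11), we also have $V\le[\sum_tc_t]^+$. Taking expectations in (5) thus gives

$$\mathbb E[\mathrm{Reg}(T)]+\frac{\mathbb E[V^2]}{2W}\le B+\varepsilon.$$

This proves (9). It also proves (10), because $\mathrm{Reg}(T)\ge-FT$, $\mathrm{Vio}^i(T)\le V$, and $\mathbb E[V]\le\sqrt{\mathbb E[V^2]}$. ∎

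*Remark 2:* Take $P=\Delta(T)$ and let $B'=B+\varepsilon+GD/(\delta\eta)$. The regret bound (44) of [5] equals $B'$, and its violation bound (48) equals $3G+\sqrt{2W(FT+B')}$. Hence Theorem 2 implies [5, Th. 2], including the intermediate bound on $\mathbb E[\sum_t\tilde g_t(x_t)]$. General $P$ gives [5, Corollary 2].

*Remark 3:* A bound on $\mathbb E[\mathrm{Vio}^i(T)]$ lets slack on one sample path offset violation on another, whereas a bound on $\mathbb E[V^2]$ does not. By Markov's inequality, for $0<\beta<1$, all $m$ violations are at most $\sqrt{2W(FT+B+\varepsilon)/\beta}$ with probability at least $1-\beta$. The expected positive part of the violation was bounded for related algorithms in [6].

## V. Conclusion

Both theorems of Cao and Liu follow from one pathwise inequality for their recursion. Its proof adds the primal and dual squared-norm estimates, keeps the leftover damping, and applies the Cauchy–Schwarz inequality. The feedback model enters only through a norm bound and an exact or approximate subgradient inequality.

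## Appendix A: Proof of Lemma 1

The projection property and (4) give

$$\|x_{t+1}-y_t\|^2\le\|x_t-y_t\|^2-2\eta\,p_t^{\mathsf T}(x_t-y_t)+\eta^2K(1+\|\lambda_t\|^2).$$

Since $\|c_t-\delta\eta\lambda_t\|^2\le2D^2+2\delta^2\eta^2\|\lambda_t\|^2\le2D^2+\|\lambda_t\|^2$, we likewise have

$$\|\lambda_{t+1}\|^2\le\|\lambda_t\|^2+2\eta\,\lambda_t^{\mathsf T}c_t-2\delta\eta^2\|\lambda_t\|^2+\eta^2(2D^2+\|\lambda_t\|^2).$$

Add these two inequalities and sum over $t$. The net coefficient of $\eta^2\|\lambda_t\|^2$ is $K+1-2\delta=-\delta$. The primal distances telescope as in [1]:

$$\begin{aligned}
&\sum_{t=1}^T\big(\|x_t-y_t\|^2-\|x_{t+1}-y_t\|^2\big)\\
&\quad=\|x_1\|^2-\|x_{T+1}\|^2-2y_1^{\mathsf T}x_1+2y_T^{\mathsf T}x_{T+1}+2\sum_{t=2}^Tx_t^{\mathsf T}(y_{t-1}-y_t)\\
&\quad\le5R^2+2RP.
\end{aligned}$$

Using $\lambda_1=0$ and dividing by $2\eta$, we obtain

$$\sum_{t=1}^T\big[p_t^{\mathsf T}(x_t-y_t)-\lambda_t^{\mathsf T}c_t\big]+\frac Q{2\eta}\le B,\qquad Q:=\|\lambda_{T+1}\|^2+\delta\eta^2\sum_{t=1}^T\|\lambda_t\|^2. \tag{13}$$

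The dual update also gives $\eta c_t\preceq\lambda_{t+1}-\lambda_t+\delta\eta^2\lambda_t$. Hence $\eta\sum_tc_t\preceq\lambda_{T+1}+\delta\eta^2\sum_t\lambda_t$, and the right side is nonnegative. By the triangle and Cauchy–Schwarz inequalities,

$$\eta\,\bigg\|\Big[\sum_{t=1}^Tc_t\Big]^+\bigg\|\le\|\lambda_{T+1}\|+\delta\eta^2\sum_{t=1}^T\|\lambda_t\|\le\sqrt{(1+\delta\eta^2T)\,Q}=\sqrt{\eta WQ}.$$

Thus $Q/(2\eta)\ge\|[\sum_tc_t]^+\|^2/(2W)$, and (13) implies (5). ∎

## Appendix B: Proof of Lemma 2

The two query points lie in $\mathcal X$ at distance $2\xi$, so $\|p\|\le nL$.

The mean of $p$ is computed as in [2]. A Lipschitz function $h$ on $\mathbb B$ is differentiable almost everywhere, and the divergence theorem states that $\int_{\mathbb S}h(u)\,u\,d\sigma(u)=\int_{\mathbb B}\nabla h(v)\,dv$, where $\sigma$ is surface measure [13]. Apply this to $h(v)=\phi(x+\xi v)$, and let $v$ be uniform on $\mathbb B$. Since $u$ and $-u$ have the same law, and $\sigma(\mathbb S)=n\operatorname{vol}(\mathbb B)$,

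$$\mathbb E[p]=\frac n\xi\,\mathbb E[\phi(x+\xi u)\,u]=\mathbb E[\nabla\phi(x+\xi v)].$$

Wherever the gradient exists, convexity gives

$$\nabla\phi(x+\xi v)^{\mathsf T}(x-y)\ge\phi(x+\xi v)-\phi(y+\xi v).$$

Now average over $v$. Jensen's inequality gives $\mathbb E[\phi(x+\xi v)]\ge\phi(x)$, and the Lipschitz property gives $\phi(y+\xi v)\le\phi(y)+L\xi$. This proves (7). ∎
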